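\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\Tbar}{\overline{T}}
\newcommand{\Ball}{\mathbb{B}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\title{Linear Convergence of Proximal Splitting Iterations in CAT($\kappa$) Spaces
without Assumptions on the Fixed Point Mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
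\maketitle

\begin{abstract}
We study cyclic and relaxed proximal iterations with constant step sizes for a sum of convex
functions on a complete CAT($\kappa$) space, $\kappa>0$. Suppose that the space has radius less
than $\pi/(2\sqrt\kappa)$ about a solution, and that one summand is strongly convex near that
solution. We prove global linear convergence to a unique fixed point for every sufficiently small
step size. No common minimizer, Lipschitz continuity, compactness or error bound is assumed.
A condition on the slopes of the summands at a single point, with an optimal constant, gives
linear convergence for all step sizes. For merely convex summands, the hypotheses of Luke and
Mirhashemi on compositions and relaxations can be removed on small balls of Riemannian manifolds,
but not on trees.
\end{abstract}

{\small\noindent\textbf{2010 Mathematics Subject Classification:} 47H09, 47H10, 53C23, 90C25.}

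\section{Motivation}

Given functions $f_j:G\to(-\infty,+\infty]$ on a geodesic space $(G,d)$, we are interested in
\begin{equation}\label{e:problem}
 \argmin_{x\in G}F(x),\qquad F:=\sum_{j=1}^m f_j,
\end{equation}
and in algorithms that access one summand at a time through its prox mapping. The guiding example
is the Fr\'echet mean, where the summands are squared distances. That problem is
\emph{inconsistent}: its summands have no common minimizer.

With vanishing step sizes, and under Lipschitz and compactness hypotheses, such iterations converge
in Hadamard spaces \cite{Bacak} and in small CAT($\kappa$) spaces \cite{OP,EN}. Constant steps are
harder in positive curvature, where even the projection onto a segment can increase distances
\cite[Appendix C]{MRP}. Lauster and Luke \cite{LL} treated consistent problems by adapting the
Euclidean theory of almost firmly nonexpansive mappings \cite{LTT}.

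For general inconsistent problems, the best result known to us is that of Luke and Mirhashemi
\cite[Theorem 3.3]{LM}. It assumes that a fixed point exists, that an error bound holds with a
suitable constant, and that two four-point inequalities hold for the compositions and relaxations
involved \cite[Assumptions 2.5, 3.1 and 3.2]{LM}. It also requires a uniform convexity constant
$c>3/2$, which limits a cap of the unit sphere to radius less than $0.43$. Its strongly convex
version keeps these hypotheses and asks that every summand have modulus at least
$(2-c)/(2\lambda)$. When $c<2$ this excludes small prox parameters $\lambda$. The authors conjecture
that the four-point hypotheses are unnecessary on small domains, and that Fr\'echet mean iterations
converge linearly there.

\subsection{Contribution and Outline}

Theorem \ref{t:main} gives existence, uniqueness and global linear convergence with no assumption
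on the fixed point mapping, on domains of any radius below $\pi/(2\sqrt\kappa)$. For small steps it
asks only that one summand be strongly convex near a solution at the center of the domain. The
other summands are arbitrary lower semicontinuous (lsc) convex functions, indicators included. Neither the strong
convexity nor the step restriction can be dropped, and the radius cannot be enlarged.
Theorem \ref{t:manifold} treats merely convex summands and removes the four-point hypotheses on
manifolds. We work in CAT($\kappa$) spaces, the setting of the applications and conjectures in
\cite{LM}, and make no claim for other $p$-uniformly convex spaces.

The proofs measure expansion against a weight that cancels along orbits. The weight
$\cos d(o,\cdot)$ goes back to J\"ager and Kaul \cite{JK} and Kendall \cite{Kendall}, and was used
in CAT(1) spaces by Yokota \cite{Yokota}. Closest to our use of weights is the work of Boukhateb,
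Brunel and Stromme \cite[Definition 3.5 and Proposition 3.6]{BBS}. They use a weighted distance to
control geodesics with a common endpoint, which correspond to prox steps for a single squared
distance. We claim no priority for that case; our contribution concerns general prox mappings.

Section \ref{s:fund} collects the tools. The results are stated in Section \ref{s:main} and proved
in Section \ref{s:proofs}. Section \ref{s:appl} treats Fr\'echet means and sharpness.

\section{Fundamentals}\label{s:fund}

\subsection{Spaces with Curvature Bounded Above}

Replacing $d$ by $\sqrt\kappa\,d$ and $f$ by $\kappa f$ does not change prox mappings, so we take
$\kappa=1$. Unless stated otherwise, the following is in force.

\begin{assumption}[domain]\label{a:domain}
$(G,d)$ is a complete CAT(1) space with more than one point. There are $o\in G$ and
$r\in(0,\pi/2)$ such that $d(o,x)\le r$ for all $x\in G$.
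\end{assumption}

Geodesics are then unique, and closed balls $\Ball_\epsilon(z)$ with $\epsilon<\pi/2$ are convex
\cite[II.1.4]{BH}. We write $(1-\tau)x\oplus\tau z$ for the point of $[x,z]$ at distance
$\tau d(x,z)$ from $x$. Put
\[
 u(x):=\cos d(o,x)\in[\cos r,1],\qquad q_a:=\tfrac12d(a,\cdot)^2,
\]
and, for $t\in[0,\pi)$, with the values at $0$ defined by continuity,
\[
 A(t):=\frac{t}{\sin t},\qquad B(t):=t\cot t,\qquad s_\tau(t):=\frac{\sin\tau t}{\sin t}.
\]
The functions $A$, $-B$ and $s_\tau$ are nondecreasing, so $B\le1\le A$ and $s_\tau\ge\tau$.
Finally, let
\[
 \Delta(x,x',z,z'):=q_x(z')+q_{x'}(z)-q_x(z)-q_{x'}(z').
\]
Global bounds on $\Delta$ are given in \cite{Schoetz,BBS}. We need only a local one.

\begin{lemma}[comparison]\label{l:comp}
Let $x,z\in G$, $\ell=d(x,z)$ and $\tau\in[0,1]$. Then
\begin{equation}\label{e:concave}
 u((1-\tau)x\oplus\tau z)\ge s_{1-\tau}(\ell)u(x)+s_\tau(\ell)u(z).
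\end{equation}
If $e=d(x,x')$, $e'=d(z,z')$ and $\ell':=\ell+e+e'<\pi$, then
\begin{align}
 d\big((1-\tau)x\oplus\tau z,\,(1-\tau)x'\oplus\tau z'\big)
   &\le s_{1-\tau}(\ell')e+s_\tau(\ell')e',\label{e:geo}\\
 \Delta(x,x',z,z')&\le A(\ell')\,ee'.\label{e:four}
\end{align}
\end{lemma}

\begin{proof}
On the unit sphere \eqref{e:concave} is an identity. It transfers to $G$ by comparison for the
triangle $(o,x,z)$, whose perimeter is at most $4r<2\pi$.

On the sphere, the differential of $z\mapsto(1-\tau)x\oplus\tau z$ has singular values $\tau$ and
$s_\tau(d(x,z))$. Comparison for $(x,x',z)$ and $(x',z,z')$, whose perimeters are at most $2\ell'$,
gives \eqref{e:geo}.

The quadrilateral $(x,x',z',z)$ also has perimeter at most $2\ell'<2\pi$. By the CAT(1) four-point
condition \cite[II.1.11]{BH}, some spherical quadrilateral has the same sides and diagonals at least
as long. It therefore suffices to prove \eqref{e:four} on the sphere. There the mixed second
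derivative of $\frac12d(x,z)^2$ is minus the differential of $x\mapsto\exp_z^{-1}x$, which has norm
$A(d(x,z))$. Integrate over $[x,x']\times[z,z']$.
\end{proof}

\subsection{$(\mu,\nu)$-convex Functions}

Let $f:G\to(-\infty,+\infty]$ be lsc with convex domain. A bounded, uniformly continuous
$\mu:G\to\mathbb R$ is a \emph{modulus} of $f$ if $(f\circ\omega)''\ge\mu\circ\omega$ for every unit
speed geodesic $\omega$ in $\dom f$. This means that $f\circ\omega$ minus a second primitive of
$\mu\circ\omega$ is convex. For constant $\mu$ we call $f$ \emph{$\mu$-convex}; when $\mu>0$ this is
strong convexity.

The \emph{slope} of $f$ at $z\in\dom f$ is
\[
 |\nabla f|(z):=\limsup_{y\to z}\frac{(f(z)-f(y))_+}{d(y,z)},
\]
and $z$ is \emph{critical} if the slope is zero. Suppose that $f$ is finite and $c$-convex on
$[z,z']$, and that $z'$ is critical or minimizes $f$ on this segment. Comparing the derivatives at
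the two ends gives
\begin{equation}\label{e:slope}
 c\,d(z,z')\le|\nabla f|(z).
\end{equation}
A proper lsc function that is bounded below and strongly convex on a closed convex set attains its
minimum there, because minimizing sequences are Cauchy.

Now let $f$ have a modulus and let $f(o)<\infty$. For $z\in\dom f$, let
$f'(z;o)\in[-\infty,\infty)$ be the derivative at $z$ along the unit speed geodesic towards $o$,
with $f'(o;o):=0$. Such an $f$ is bounded below: this holds near $o$ by lower semicontinuity, and
extends to the bounded space $G$ by semiconvexity along geodesics from $o$.

\begin{definition}\label{d:class}
Let $\nu\in\mathbb R$. A function $f$ with modulus $\mu$ and $f(o)<\infty$ is
\emph{$(\mu,\nu)$-convex} if
\begin{equation}\label{e:class}
 \sin d(z,o)\,f'(z;o)\le\mu(z)u(z)-\nu\qquad\forall z\in\dom f.
\end{equation}
\end{definition}

The pair $(\mu,\nu)$ is additive and positively homogeneous in $f$. A convex lsc function minimized
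at $o$ is $(0,0)$-convex. The next lemma shows that $q_a$ satisfies \eqref{e:class} with
$\nu=u(a)>0$, although $q_a$ need not be convex.

\begin{lemma}[squared distances]\label{l:dist}
The function $q_a$ has modulus $B(d(a,\cdot))$. In particular, $q_o$ is $B(r)$-convex, and
$B(r)>0$. With $\ell=d(a,z)$,
\begin{align}
 \sin d(z,o)\,q_a'(z;o)&\le B(\ell)u(z)-A(\ell)u(a),\label{e:dist1}\\
 d(z,o)\,q_a'(z;o)&\le q_o(a)-q_o(z)-\tfrac12B(r)\ell^2.\label{e:dist2}
\end{align}
\end{lemma}

\begin{proof}
On the sphere the Hessian of $q_a$ has eigenvalues $1$ and $B(d(a,\cdot))$. A triangle formed by $a$
and a sufficiently short segment has perimeter less than $2\pi$, so comparison gives the modulus.

The two inequalities are immediate if $z\in\{a,o\}$. Otherwise let $t=d(z,o)$, and let $\beta$ be
the angle at $z$ in the spherical comparison triangle of $(o,z,a)$. Comparison gives
$q_a'(z;o)\le-\ell\cos\beta$. The law of cosines,
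$u(a)=u(z)\cos\ell+\sin t\sin\ell\cos\beta$, then gives \eqref{e:dist1}. The comparison side from
$z$ to $a$ lies in the cap of radius $r$ about the vertex $o$. Half the squared distance to that
vertex is $B(r)$-convex on the cap, so
$q_o(a)\ge q_o(z)-t\ell\cos\beta+\frac12B(r)\ell^2$. This proves \eqref{e:dist2}.
\end{proof}

\subsection{Abstract Quantitative Convergence}

For $T:G\to G$ let $\lip T(x):=\limsup_{y\to x}d(Tx,Ty)/d(x,y)$.

\begin{lemma}[weighted contractions]\label{l:weight}
Let $w:G\to[w_0,1]$ with $w_0>0$, and suppose that
\begin{equation}\label{e:weight}
 w(x)\lip T(x)\le\gamma\,w(Tx)\qquad\forall x\in G.
\end{equation}
Then $d(T^kx,T^ky)\le w_0^{-1}\gamma^kd(x,y)$ for all $x,y,k$. If $\gamma<1$, then $T$ has a unique
fixed point. Property \eqref{e:weight}, with a common $w$, passes to compositions, and the constants
$\gamma$ multiply.
\end{lemma}

\begin{proof}
The last claim follows from $\lip(S\circ T)(x)\le\lip S(Tx)\lip T(x)$. It gives
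$\lip T^k\le\gamma^k/w_0$ everywhere. On a geodesic space, a uniform bound on $\lip$ is a Lipschitz
constant. If $\gamma<1$, some power of $T$ is a contraction and Banach's theorem applies.
\end{proof}

\section{Main Results}\label{s:main}

The mappings are those of \cite{LM} with $p=2$. For $\lambda_j>0$ and $\tau_j\in(0,1]$ let
\begin{gather*}
 \prox_{f,\lambda}(x):=\argmin_{z\in G}\{\lambda f(z)+q_x(z)\},\\
 T_j:=(1-\tau_j)\Id\oplus\tau_j\prox_{f_j,\lambda_j},\qquad \Tbar:=T_m\circ\dots\circ T_1.
\end{gather*}

\begin{theorem}[linear convergence: cyclic/relaxed proximal point]\label{t:main}
Let Assumption \ref{a:domain} hold. In each case below, the prox mappings are everywhere defined,
single-valued and Lipschitz.
\begin{enumerate}[(i)]
\item\label{i:gen} (general estimate). Let $f_j$ be $(\mu_j,\nu_j)$-convex with
$\lambda_j\nu_j>-\cos r$, and put
\begin{equation}\label{e:gamma}
 \gamma_j:=1-\frac{\tau_j\lambda_j\nu_j}{1+\lambda_j\sup\mu_j}\quad\text{if }\nu_j\ge0,
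 \qquad
 \gamma_j:=\frac{\cos r}{\cos r+\lambda_j\nu_j}\quad\text{if }\nu_j<0.
\end{equation}
With $\gamma:=\prod_j\gamma_j$,
\[
 d(\Tbar^kx,\Tbar^ky)\le\frac{\gamma^k}{\cos r}\,d(x,y)\qquad\forall x,y\in G,\ k\in\mathbb N.
\]
If $\gamma<1$, every orbit converges $R$-linearly to the unique fixed point of $\Tbar$.

\item\label{i:small} (small step sizes). Let the $f_j$ be lsc and convex, and let $o$ minimize $F$,
with $F(o)<\infty$. Suppose that $f_j$ is $\mu_j$-convex on some ball about $o$, for constants
$\mu_j\ge0$ with $M:=\sum_j\mu_j>0$. Fix the $\tau_j$ and take $\lambda_j=h/\tau_j$.
There is a constant $C_0$, and for each $\theta\in(0,1)$ there is $h_0>0$, such that for all
$h\in(0,h_0]$
\[
 d(\Tbar^kx,\Tbar^ky)\le C_0\,e^{-\theta Mhk}\,d(x,y)\qquad\forall x,y\in G,\ k\in\mathbb N.
\]
Every orbit converges $R$-linearly to the unique fixed point $x_h$, and $x_h\to o$ as $h\to0$.

\item\label{i:all} (arbitrary step sizes). Let $f_j$ be lsc, finite at $o$, and $\mu_j$-convex on
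$G$ for a constant $\mu_j\ge0$. Suppose that
\begin{equation}\label{e:threshold}
 \sigma_j:=|\nabla f_j|(o)\le(r+\cot r)\,\mu_j\qquad(j=1,\dots,m),
\end{equation}
with strict inequality for some $j$. Then for all $\lambda_j$ and $\tau_j$, part \eqref{i:gen}
applies with $\gamma<1$ and
\begin{equation}\label{e:nu}
 \nu_j=\begin{cases}
  \mu_j\cos(\sigma_j/\mu_j)&\text{if }\sigma_j<r\mu_j,\\
  \big((r+\cot r)\mu_j-\sigma_j\big)\sin r&\text{if }\sigma_j\ge r\mu_j.
 \end{cases}
\end{equation}

\item\label{i:lip} (Lipschitz summands). Let $f_j$ be $L_j$-Lipschitz and $\mu_j$-convex on $G$,
with constants $L_j>0$ and $\mu_j\ge0$. If $\tau_j=1$ and $\lambda_jL_j<\min\{\cot r,\pi/2\}$ for all
$j$, then $\Tbar$ is Lipschitz with constant
\[
 \prod_{j=1}^m\Big(\cos(\lambda_jL_j)+\frac{\mu_j}{L_j}\sin(\lambda_jL_j)\Big)^{-1}.
\]
\end{enumerate}
\end{theorem}

In part \eqref{i:small} the slopes at $o$ may be infinite, and the domains of the $f_j$ may meet only
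at $o$. If $\diam G<\pi/2$, any solution of \eqref{e:problem} can serve as $o$. Unequal effective
steps $\tau_j\lambda_j$ in fixed proportions amount to reweighting the summands. The constant $M$ in
the exponent is optimal: for $f_j(x)=\mu_jx^2/2$ on an interval, the contraction factor is
$e^{-Mh+O(h^2)}$. The threshold $h_0$ is not explicit in this generality. For Lipschitz summands,
part \eqref{i:lip} gives an explicit criterion for contraction.

Since $r+\cot r>\pi/2$, condition \eqref{e:threshold} holds for every admissible radius once
$\sigma_j\le\frac\pi2\mu_j$. For strongly convex summands with finite slopes at $o$, it holds on all
sufficiently small balls about $o$.

Without strong convexity, the iteration may fail to converge even under a linear error bound
(Example \ref{x:tree}). On small balls of manifolds this obstruction disappears.

\begin{theorem}[convex summands on manifolds]\label{t:manifold}
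Let $N$ be a smooth Riemannian manifold, $o\in N$ and $m\in\mathbb N$. There are $r_0,C>0$ with the
following property. Let $G=\Ball_r(o)$ with $r\le r_0$, let the $f_j$ be proper, lsc and convex on
$G$, and let $\lambda_j,\tau_j$ be arbitrary. Then
\begin{equation}\label{e:afne}
 d(\Tbar x,y)^2\le(1+Cr^2)\,d(x,y)^2-\tfrac1m\,d(\Tbar x,x)^2
 \qquad\forall x\in G,\ y\in\Fix\Tbar.
\end{equation}
Suppose further that $D\subset G$ is closed, $\Tbar(D)\subset D$, $S:=D\cap\Fix\Tbar\ne\emptyset$,
and $d(x,S)\le\rho\,d(x,\Tbar x)$ on $D$ with $0<mCr^2\rho^2<1$. Then every orbit in $D$ converges
$R$-linearly to a point of $S$.
\end{theorem}

The violation $Cr^2$ has the same order in $r$ as the one that \cite[Theorem 3.3]{LM} derives from
its two four-point hypotheses.

\section{Proofs of the Main Results}\label{s:proofs}

We first analyze one prox mapping, then relaxations and sums, and finally prove the theorems.

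\subsection{Prox Mappings}

The function $\lambda f+q_x$ need not be convex, and $G$ need not be compact. Existence and
uniqueness of the prox point therefore both require proof.

\begin{proposition}[prox mappings of $(\mu,\nu)$-convex functions]\label{p:prox}
Let $f$ be $(\mu,\nu)$-convex and let $\lambda\nu>-\cos r$. For each $x\in G$, the function
$\lambda f+q_x$ has exactly one critical point $z$, and $z$ is its global minimizer.
With $\ell=d(x,z)$ and $H:=B(\ell)+\lambda\mu(z)$,
\begin{equation}\label{e:prox}
 Hu(z)\ge A(\ell)u(x)+\lambda\nu\ge\cos r+\lambda\nu,
 \qquad \lip\prox_{f,\lambda}(x)\le\frac{A(\ell)}{H}.
\end{equation}
In particular, $\prox_{f,\lambda}$ is Lipschitz.
\end{proposition}

\begin{proof}
For $x\in G$ and $t\in(0,\lambda]$, the function $g_{x,t}:=tf+q_x$ has modulus
$H_{x,t}:=t\mu+B(d(x,\cdot))$. Put $c:=\min\{\cos r,\cos r+\lambda\nu\}>0$. Add $t$ times
\eqref{e:class} to \eqref{e:dist1}, and use $g_{x,t}'(z;o)\ge-|\nabla g_{x,t}|(z)$. For all
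$z\in\dom f$ this gives
\begin{equation}\label{e:H}
 H_{x,t}(z)u(z)\ge A(d(x,z))u(x)+t\nu-|\nabla g_{x,t}|(z)\ge c-|\nabla g_{x,t}|(z).
\end{equation}
Choose $\epsilon\in(0,1]$ such that every $H_{x,t}$ varies by at most $c/4$ between points at
distance at most $\epsilon$. Put $\eta:=c\epsilon/8$.

\emph{Step 1: points of small slope.} Let $g=g_{x,t}$ and $|\nabla g|(z)\le\eta$. By \eqref{e:H},
$g$ is $(c/2)$-convex on $\Ball_\epsilon(z)$. By \eqref{e:slope}, its minimizer $\hat z$ on this ball
satisfies
\begin{equation}\label{e:near}
 d(z,\hat z)\le\tfrac2c|\nabla g|(z)\le\epsilon/4,\qquad g(\hat z)\le g(z).
\end{equation}
So $\hat z$ is a local minimizer of $g$, hence critical. Strong convexity on the ball and
\eqref{e:slope} also show that distinct critical points of $g$ are more than $\epsilon$ apart.

\emph{Step 2: uniqueness.} Let $z$ be critical for $g_{x,t}$. We have
\[
 g_{x',t}(z)-g_{x',t}(y)=g_{x,t}(z)-g_{x,t}(y)+\Delta(x,x',z,y).
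\]
For $e=d(x,x')<\pi-2r$, inequality \eqref{e:four} therefore yields
\begin{equation}\label{e:move}
 |\nabla g_{x',t}|(z)\le A(d(x,z)+e)\,e.
\end{equation}
Also $g_{x,(1-\delta)t}=(1-\delta)g_{x,t}+\delta q_x$ has slope at most $2r\delta$ at $z$.
Hence there is $\delta\in(0,1)$, independent of $x,t,z$, such that either of the following moves
leaves the slope at $z$ at most $\eta$: displacing $x$ by at most $\delta$, or multiplying $t$ by
$1-\delta$.

Suppose that $g_{x,t}$ has two critical points. They are more than $\epsilon$ apart. After a move,
Step 1 supplies a critical point of the new function within $\epsilon/4$ of each, so there are still
two. Finitely many moves lead from $g_{x,\lambda}$ to some $g_{o,t}$ with $t\sup|\mu|<B(r)$.
That function is strongly convex on $G$ and has at most one critical point. Thus $g_{x,\lambda}$ has
at most one.

\emph{Step 3: existence.} The function $g=g_{x,\lambda}$ is proper, lsc and bounded below on a
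complete space. By Ekeland's principle \cite{Ekeland}, there are points $z_n$ with
$g(z_n)\to\inf g$ and $|\nabla g|(z_n)\le\eta$. The critical points $\hat z_n$ from Step 1 all
coincide by Step 2. By \eqref{e:near}, this common point $z$ minimizes $g$.

\emph{Step 4: the estimates.} The first part of \eqref{e:prox} follows from \eqref{e:H}.
Let $z'=\prox_{f,\lambda}(x')$ and let $e=d(x,x')\to0$. By \eqref{e:move}, \eqref{e:near} and
uniqueness, $z'\to z$. Therefore $g_{x',\lambda}$ is $(H-o(1))$-convex on $[z,z']$. Now
\eqref{e:slope} and \eqref{e:move} give $(H-o(1))\,d(z,z')\le A(\ell+e)\,e$, which is the second part.
\end{proof}

\subsection{Calculus of Relaxations and Sums}

\begin{lemma}[convex relaxations]\label{l:relax}
In the setting of Proposition \ref{p:prox}, let $T=(1-\tau)\Id\oplus\tau\prox_{f,\lambda}$. Then
\begin{equation}\label{e:relax}
 \lip T(x)\le s_{1-\tau}(\ell)+s_\tau(\ell)\frac{A(\ell)}{H}.
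\end{equation}
Moreover, $T$ satisfies \eqref{e:weight} with $w=u$ and the constant $\gamma$ given by
\eqref{e:gamma}.
\end{lemma}

\begin{proof}
Inequality \eqref{e:relax} follows from \eqref{e:geo} and \eqref{e:prox}.

Let $\nu\ge0$. By \eqref{e:prox}, $A(\ell)u(x)/H\le u(z)-\lambda\nu/H$. Together with
\eqref{e:concave}, this gives
\[
 u(x)\lip T(x)\le u(Tx)-s_\tau(\ell)\frac{\lambda\nu}{H}.
\]
The claim follows because $s_\tau\ge\tau$, $0<H\le1+\lambda\sup\mu$ and $u(Tx)\le1$.

Let $\nu<0$. Since $A(\ell)u(x)\ge\cos r$, \eqref{e:prox} gives
$Hu(z)\ge A(\ell)u(x)(1+\lambda\nu/\cos r)$. That is, $A(\ell)u(x)/H\le\gamma u(z)$.
As $\gamma>1$, the claim follows from \eqref{e:relax} and \eqref{e:concave}.
\end{proof}

During a cycle the summands are evaluated at different points. The next lemma controls the
resulting error without Lipschitz continuity or a constraint qualification. For
$\mathbf z=(z_1,\dots,z_m)\in G^m$, let $\diam\mathbf z:=\max_{i,j}d(z_i,z_j)$.

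\begin{lemma}[decoupling]\label{l:dec}
Let the $f_j$ be lsc, convex and finite at $o$. For each $\eta>0$ there is $K>0$ such that
\[
 \sum_jf_j(z_j)\ge\inf F-\eta-K(\diam\mathbf z)^2\qquad\forall\mathbf z\in G^m.
\]
\end{lemma}

\begin{proof}
Put $\epsilon=\eta/r^2$, $\Phi(\mathbf z)=\sum_jf_j(z_j)+\epsilon q_o(z_1)$ and
\[
 V:=\lim_{\delta\downarrow0}\ \inf\{\Phi(\mathbf z):\diam\mathbf z\le\delta\}.
\]
This limit is finite, since the $f_j$ are bounded below and finite at $o$. Choose $\mathbf z^n$ with
$\diam\mathbf z^n\to0$ and $\Phi(\mathbf z^n)\to V$. By \eqref{e:geo}, the diameter of the
componentwise midpoint of $\mathbf z^n$ and $\mathbf z^k$ tends to zero as $n,k\to\infty$.
Evaluating $\Phi$ at this midpoint gives
\[
 V-o(1)\le\tfrac12\Phi(\mathbf z^n)+\tfrac12\Phi(\mathbf z^k)
   -\tfrac18\epsilon B(r)\,d(z_1^n,z_1^k)^2.
\]
So $(z_1^n)$ is Cauchy, and all components converge to one point. Lower semicontinuity gives
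$V\ge\inf F$. Since $\epsilon q_o\le\eta/2$, there is $\delta>0$ such that
$\sum_jf_j(z_j)\ge\inf F-\eta$ whenever $\diam\mathbf z\le\delta$. Any $K$ with
$K\delta^2\ge\inf F-\sum_j\inf f_j$ handles the remaining $\mathbf z$.
\end{proof}

\subsection{Proof of the Main Results}

\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{Part \eqref{i:gen}.} Combine Proposition \ref{p:prox} with Lemmas \ref{l:relax} and
\ref{l:weight}.

\medskip
\emph{Part \eqref{i:small}.} We bound the expansion in one cycle by the squared step lengths, and
then bound those by the decrease of $q_o$.

Choose $r_1\in(0,r]$ such that each $f_j$ is $\mu_j$-convex on $\Ball_{r_1}(o)$. Then
\[
 \hat\mu_j:=\mu_j\big(1-d(\cdot,o)^2/r_1^2\big)_+
\]
is a modulus of $f_j$. For $z\in\dom f_j$, the function $f_j$ is convex on $[z,o]$, and
$\mu_j$-convex on a final piece of length $\min\{r_1,d(z,o)\}\ge r_1d(z,o)/r$. Hence
\begin{equation}\label{e:star}
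 d(z,o)\,f_j'(z;o)\le f_j(o)-f_j(z)-c_j\,d(z,o)^2,\qquad c_j:=\frac{\mu_jr_1^2}{2r^2}.
\end{equation}
In particular $f_j$ is $(\hat\mu_j,\nu_j)$-convex with $\nu_j=\inf f_j-f_j(o)$. Take $h\le1$ so small
that $\lambda_j\nu_j\ge-\frac12\cos r$ for all $j$. Proposition \ref{p:prox} then applies, with
$H\ge\frac12\cos r$.

Fix an index $i$ with $\mu_i>0$. For $x=x_0\in G$ put
\begin{gather*}
 z_j=\prox_{f_j,\lambda_j}(x_{j-1}),\qquad x_j=T_jx_{j-1},\qquad\ell_j=d(x_{j-1},z_j),\\
 \Lambda=\sum_j\ell_j^2,\qquad E=\Lambda+h\,d(z_i,o)^2.
\end{gather*}
Then $d(x,z_j)\le\sqrt{m\Lambda}$, so $(\diam\mathbf z)^2\le4m\Lambda$. The constants
$C_1,C_2,C_3$ below do not depend on $h$, $x$ or $\theta$.

\emph{Expansion.} On $[0,2r]$, each of $s_\tau(\ell)-\tau$, $A(\ell)-1$ and $1-B(\ell)$ is
$O(\ell^2)$. Since $H\ge\frac12\cos r$, \eqref{e:relax} gives
\[
 \lip T_j(x_{j-1})\le1-\tau_j+\frac{\tau_j}{1+\lambda_j\hat\mu_j(z_j)}+C_1\ell_j^2
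 \le1-h\hat\mu_j(z_j)+C_2(h^2+\ell_j^2).
\]
We have $\hat\mu_j(z_j)\ge\mu_j-\mu_jd(z_j,o)^2/r_1^2$ and $d(z_j,o)^2\le2d(z_i,o)^2+8m\Lambda$.
Multiplying over $j$ and using $1+t\le e^t$, we obtain
\begin{equation}\label{e:expand}
 \lip\Tbar(x)\le\exp\big(-Mh+C_3h^2+C_3E\big).
\end{equation}

\emph{Descent.} This step is a variant of the estimates in \cite{Bacak,OP} that retains the step
lengths. By minimality, $\lambda_jf_j'(z_j;o)+q_{x_{j-1}}'(z_j;o)\ge0$. Multiply by $d(z_j,o)$ and
apply \eqref{e:star} and \eqref{e:dist2}:
\[
 q_o(z_j)\le q_o(x_{j-1})-\tfrac12B(r)\ell_j^2+\lambda_j\big(f_j(o)-f_j(z_j)-c_jd(z_j,o)^2\big).
\]
By convexity, $q_o(x_j)\le(1-\tau_j)q_o(x_{j-1})+\tau_jq_o(z_j)$. Put
$a:=\min\{c_i,\frac14B(r)\min_j\tau_j\}>0$. Summing over $j$ and using $\tau_j\lambda_j=h$ gives
\[
 q_o(\Tbar x)+aE+a\Lambda\le q_o(x)+h\Big(F(o)-\sum_jf_j(z_j)\Big).
\]
Let $\eta>0$, and take $K$ from Lemma \ref{l:dec}. As $F(o)=\inf F$, the last term is at most
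$h\eta+4mKh\Lambda$. Therefore, for $h\le a/(4mK)$,
\begin{equation}\label{e:descent}
 aE\le q_o(x)-q_o(\Tbar x)+h\eta.
\end{equation}

\emph{Conclusion.} By \eqref{e:expand} and \eqref{e:descent}, $\Tbar$ satisfies \eqref{e:weight} with
\[
 w=\exp(-C_3q_o/a),\qquad\gamma=\exp\big(-h(M-C_3h-C_3\eta/a)\big).
\]
Given $\theta$, choose first $\eta$ and then $h_0$ so small that the restrictions above hold and
$C_3h_0+C_3\eta/a\le(1-\theta)M$. Lemma \ref{l:weight} gives the estimate, with
$C_0=\exp(C_3r^2/(2a))$, and the unique fixed point $x_h$.

At $x=x_h$, \eqref{e:descent} reads $E\le h\eta/a$. So, for every $\eta>0$ and all small enough $h$,
\[
 d(x_h,o)\le d(z_i,o)+\sqrt{m\Lambda}\le(1+\sqrt m)\sqrt{\eta/a}.
\]
Thus $x_h\to o$.

\medskip
\emph{Part \eqref{i:all}.} We drop the index $j$. Let $z\in\dom f$ and $t=d(z,o)>0$. Along $[o,z]$
the derivative of $f$ starts at no less than $-\sigma$ and increases by at least $\mu t$. Hence
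$f'(z;o)\le\sigma-\mu t$, and \eqref{e:class} holds with
\[
 \nu=\min_{0\le t\le r}\big\{\mu\cos t-(\sigma-\mu t)\sin t\big\}.
\]
The expression in braces has derivative $(\mu t-\sigma)\cos t$, so the minimum is \eqref{e:nu}.
This computation is valid for every finite $\sigma$. Under \eqref{e:threshold}, all $\nu_j$ are
nonnegative and one is positive, so $\gamma<1$.

\medskip
\emph{Part \eqref{i:lip}.} Each $f_j$ is $(\mu_j,-L_j\sin r)$-convex, so Proposition \ref{p:prox}
applies. Differentiating $\lambda_jf_j+q_x$ at its minimizer in the direction of $x$ gives
$\ell\le\lambda_jL_j$. The bound in \eqref{e:prox} equals
$(\cos\ell+\lambda_j\mu_j\sin(\ell)/\ell)^{-1}$, which is increasing on $[0,\pi/2)$.
Substitute $\ell=\lambda_jL_j$ and multiply over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:manifold}]
We reduce to the Euclidean composition argument, as used in \cite{LTT}. Implied constants depend only
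on $N$, $o$ and $m$. For small $r$, the ball $G$ is compact and convex, and each $q_x$ is
$(1-O(r^2))$-convex on it. So the prox mappings are single-valued.

Use normal coordinates at $o$, with Euclidean norm $|\cdot|$. Then $d(x,y)=(1+O(r^2))|x-y|$.
The smooth function $d(x,z)^2-|x-z|^2$ vanishes to order four at $(0,0)$, so its second derivatives
are $O(r^2)$. The difference between $(1-\tau)x\oplus\tau z$ and $(1-\tau)x+\tau z$ is smooth and
vanishes to order three, so it is $O(r^2)$-Lipschitz in $(x,z)$, uniformly in $\tau$.

Let $z,z'$ be the images of $x,x'$ under $\prox_{f_j,\lambda_j}$, and put $\xi=x-x'$, $\zeta=z-z'$.
Adding the quadratic growth inequalities of the two prox objectives gives
\[
 (1-O(r^2))|\zeta|^2\le\Delta(x,x',z,z')\le\langle\xi,\zeta\rangle+O(r^2)|\xi||\zeta|.
\]
Hence $|\zeta|\le2|\xi|$ and $\Psi(\zeta)\le O(r^2)|\xi|^2$, where
$\Psi(v):=|v|^2+|v-\xi|^2-|\xi|^2$. The function $\Psi$ is convex, $\Psi(\xi)=0$, and
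$T_jx-T_jx'=(1-\tau_j)\xi+\tau_j\zeta+O(r^2|\xi|)$. Consequently
$\Psi(T_jx-T_jx')\le O(r^2)|\xi|^2$.

Now run one cycle from $x$ and from $y\in\Fix\Tbar$, and let $\xi_j$ be the difference after $j$
steps. We have shown that $|\xi_j|^2+|\xi_j-\xi_{j-1}|^2\le(1+O(r^2))|\xi_{j-1}|^2$. Summation and
the Cauchy--Schwarz inequality give
\[
 |\xi_m|^2+\tfrac1m|\xi_m-\xi_0|^2\le(1+O(r^2))|\xi_0|^2.
\]
Since $\xi_m-\xi_0=\Tbar x-x$, this is \eqref{e:afne}.

For the last claim, note that $S$ is compact, and let $y$ be a point of $S$ nearest to $x\in D$.
Then \eqref{e:afne} gives
\[
 d(\Tbar x,S)^2\le\Big(1+Cr^2-\frac1{m\rho^2}\Big)d(x,S)^2,\qquad
 d(\Tbar x,x)^2\le m(1+Cr^2)\,d(x,S)^2.
\]
Along an orbit, both the distances to $S$ and the step lengths therefore decay geometrically.
\end{proof}

\section{Applications}\label{s:appl}

\subsection{Fr\'echet Means}

Let $f_j=\sum_i\omega_{ij}q_{a_{ij}}+g_j$, with finitely many data points $a_{ij}\in G$ and weights
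$\omega_{ij}\ge0$ satisfying $\sum_i\omega_{ij}=1$. Here $g_j$ is any proper lsc convex function
minimized at $o$, for instance zero or the indicator of a closed convex set containing $o$.
By Lemma \ref{l:dist}, $f_j$ is $(\mu_j,\cos r)$-convex with $\mu_j\le1$.
Theorem \ref{t:main}\eqref{i:gen} gives a unique fixed point $x^*$, for all step sizes, and
\[
 d(\Tbar^kx,x^*)\le\frac{d(x,x^*)}{\cos r}
 \prod_{j=1}^m\Big(1-\frac{\tau_j\lambda_j}{1+\lambda_j}\cos r\Big)^k.
\]
With one data point per summand and $g_j=0$, this is the linear convergence conjectured in
\cite[Section 6]{LM}; compare \cite[Proposition 3.6]{BBS} for steps of that kind. The estimate also
covers batches of data and constraints, for which the prox subproblem may be nonconvex and has no
closed-form solution.

\subsection{Spheres}

\begin{example}[the constant $r+\cot r$ and the step restriction]\label{x:sphere}
Fix $r\in(0,\pi/2)$. Use longitude $\phi$ and latitude $\vartheta$ on the unit sphere, with
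$o=(0,0)$. Choose $s<r$ close to $r$, and $R>s+\cot s$ close to $r+\cot r$. Put
\[
 f_\pm=\tfrac12(\phi\mp R)^2+\tfrac12\vartheta^2,\qquad
 \lambda=\frac{2s}{R-s},\qquad z_\pm=(\pm s,0).
\]
Let $G$ be the intersection of $\Ball_r(o)$ with a thin lune that is symmetric about the equator and
has vertices $(\pm\pi/2,0)$. On the equator the Hessians of $f_\pm$ are the identity. So $f_\pm$ are
$\mu$-convex on $G$, with $\mu$ as close to $1$ as we wish. Their slopes at $o$ equal $R$. Thus
$\sigma/\mu$ is arbitrarily close to $r+\cot r$, the number $\nu$ in \eqref{e:nu} is close to $0$,
and $\lambda$ is close to $2r\tan r$. Proposition \ref{p:prox} therefore applies.

The point $z_\pm$ is critical for $\lambda f_\pm+q_{z_\mp}$, so
$\prox_{f_\pm,\lambda}(z_\mp)=z_\pm$. By the implicit function theorem, the differentials of both prox
mappings at these points are
\[
 \operatorname{diag}\Big(\frac1{1+\lambda},\ \frac{A(2s)}{B(2s)+\lambda}\Big),
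\]
where $B(2s)+\lambda>0$ by \eqref{e:prox}. The second entry exceeds $1$, because
$A(2s)-B(2s)=2s\tan s>\lambda$. Hence $z_-$ is an interior fixed point of
$\Tbar=\prox_{f_-,\lambda}\circ\prox_{f_+,\lambda}$ with index $-1$. A continuous self-mapping of a
closed disc has total index $1$, so $\Tbar$ has another fixed point.

Thus $r+\cot r$ cannot be increased in \eqref{e:threshold}, for any $r$. Since $o$ minimizes
$f_++f_-$, the restriction to small steps in Theorem \ref{t:main}\eqref{i:small} is also necessary.
\end{example}

\begin{example}[the radius $\pi/2$]
Let $G$ be a solid spherical triangle with vertices $o,a,b$, with $d(o,a)=d(o,b)=t\in(\pi/2,\pi)$
and a small angle $\alpha>0$ at $o$. It is CAT(1), and its radius about $o$ tends to $t$ as
$\alpha\to0$. Let $f_1$ and $f_2$ equal $q_o$ on $[o,b]$ and $[o,a]$ respectively, and $+\infty$
elsewhere. Both are $1$-convex, and $o$ minimizes their sum.

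At arclength $v\in[0,t]$ along $[o,b]$, the cosine of the distance to $a$ is
$\cos t\cos v+\sin t\sin v\cos\alpha$. This is a positive multiple of $\cos(v-v^*)$ for some
$v^*\in(t,\pi)$. So $q_a$ has strictly negative derivative on all of $[o,b]$, and
$\prox_{f_1,h}(a)=b$ for small $h$. By symmetry, $\prox_{f_2,h}(b)=a$. With $\tau_1=\tau_2=1$, both
$a$ and $o$ are fixed points of $\Tbar$ for all small $h$. Hence
Theorem \ref{t:main}\eqref{i:small} fails for every radius bound larger than $\pi/2$.
\end{example}

\subsection{Trees}

Lytchak and Petrunin \cite{LP} found three projections in a product of two tripods whose composition
reverses a segment. Their mechanism already occurs for the median of three points in one tripod.

\begin{example}[strong convexity]\label{x:tree}
Glue three segments $[o,a_j]$ of length $r$ at $o$, and let $f_j=d(\cdot,a_j)$. Then
$F=3r+d(\cdot,o)$ has a sharp minimum at $o$. Let $\lambda_j=h/\tau_j\le r$. The mapping $T_j$ moves
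any point of another leg a distance $h$ towards $a_j$. Identify the initial piece $D$ of the third
leg with $[0,h]$. A point $s\in D$ goes to $h-s$ on the first leg, to $s$ on the second, and to
$h-s$ on the third.

Thus $S=D\cap\Fix\Tbar=\{h/2\}$, and $d(x,S)=\frac12d(x,\Tbar x)$ on $D$. Yet every other orbit in
$D$ has period two, however small $r$ and $h$ are. So the hypothesis $M>0$ in
Theorem \ref{t:main}\eqref{i:small} cannot be replaced by growth of $F$, and
Theorem \ref{t:manifold} does not extend to trees. The example also shows that the hypothesis on
compositions cannot be omitted in all Hadamard spaces, as it is in \cite[Corollary 3.4]{LM}.
\end{example}

\section{Conclusion and Open Problems}

On a CAT($\kappa$) space of radius less than $\pi/(2\sqrt\kappa)$ about a solution, local strong
convexity of one summand forces global linear convergence for small constant steps. To first order
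in the step size, the rate is the Euclidean one. For merely convex summands, the four-point
hypotheses of \cite{LM} can be removed on small balls of manifolds, but not on all small
CAT($\kappa$) spaces. We do not know which singular spaces satisfy \eqref{e:afne} with a violation
tending to zero with the radius. We also leave open which $p$-uniformly convex spaces without an
upper curvature bound admit an analogue of Theorem \ref{t:main}\eqref{i:small}.

\end{document}
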